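# Jump-preserving regression and smoothing: the exact compromise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the uniform error in estimating a piecewise Hölder regression curve, as a function of the distance to the jumps. The design is equally spaced, the errors are iid with finite variance, and the smoothness class is given. The number, positions and sizes of the jumps are unknown. For a fixed curve, Gijbels, Lambert and Qiu stated an almost sure rate with an unspecified constant. We determine which constants are possible. If an error bound satisfies a two-point inequality, one estimator attains it up to a factor arbitrarily close to one, almost surely and simultaneously for all uniformly bounded curves in the class. Under normal errors, no estimator attains a bound that violates the inequality.

For bounds depending on the distance to the nearest jump, optimal smoothing far from the jumps exactly doubles the unavoidable excess error near them. With well separated jumps, this price vanishes for smoothness at most one and remains positive for smoothness two. For a fixed curve, the estimator also attains the bound available with known jump positions, outside neighbourhoods that suitable tuning reduces to order $n^{-1}\ln n$.

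KEY WORDS: Exact minimax constant, Jump-preserving estimation, Nonparametric regression, Optimal recovery, Strong uniform consistency.

## 1 Introduction

A regression curve with jumps makes two demands on a smoother. Where the curve is continuous, noise is best removed by averaging on both sides of a point. Near a jump, the data beyond the jump must be left out. *Indirect* methods locate the jumps before smoothing (Müller, 1992; Gijbels, Hall and Kneip, 1999). *Direct* methods decide at each point which observations to use (McDonald and Owen, 1986; Qiu, 2003).

Gijbels, Lambert and Qiu (2004), referred to as GLQ, proposed a direct method that balances the two demands. Their main result, Theorem 3.2, concerns a fixed curve with finitely many jumps and a bounded second derivative between them. It states that the error is almost surely $O(\sqrt{\ln n/(nh)})$, where $h$ is the bandwidth. Uniformity in $x$ is claimed after removing the boundary and some intervals of length proportional to $h$ near each jump. The constant is unspecified and may depend on the curve. The theorem therefore leaves open how much accuracy must be given up in continuity regions to gain accuracy near the jumps.

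We answer this question in the same regression model, with a new direct estimator and for any given Hölder smoothness $\beta>0$. Let $\psi_n=\sigma\sqrt{2\ln(1/h)/(nh)}$, where $\sigma^2$ is the error variance. Suppose that the nearest jumps lie at distances $ah$ and $bh$ to the left and right of $x$. If their positions are known, the best uniform error bound is $\psi_n\omega(a,b)$, with $\omega$ defined in (2.3). We show that with unknown jumps a bound $\psi_ne(a,b)$ is asymptotically attainable if and only if

$$e(a,b)+e(a',b')\ \ge\ 2\,\omega(a\wedge a',\,b\wedge b')\qquad\text{for all }a,b,a',b'>0. \tag{1.1}$$

Sufficiency holds almost surely, for uniformly bounded curves and errors with finite variance. Optimality is meant in the minimax sense, under normal errors and with no limit on the number of jumps. For a fixed curve, the same estimator attains the bound $\psi_n\omega(a,b)$ down to a distance of order $n^{-1}\ln n$ from the jumps.

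The closest earlier results are of two kinds. Spokoiny (1998) showed that beyond a distance of order $n^{-1}\ln n$ one can estimate essentially as well as with known jumps. His method adapts to the smoothness and allows general designs, which ours does not, but his bounds are not exact in the constant. Sharp rates for locating the jumps of a step function are given by Verzelen, Fromont, Lerasle and Reynaud-Bouret (2020). On the other hand, exact constants in the uniform norm were found by Korostelev (1993) and Donoho (1994) for curves without jumps. Oudshoorn (1998) proved that finitely many jumps leave the exact constant for integrated squared error unchanged. To our knowledge, exact uniform bounds near unknown jumps have not been obtained before.

Several ingredients are borrowed. The optimal recovery problem and the use of many independent tests in the lower bound come from Korostelev and Donoho. Multiscale constraints on residuals are due to Nemirovskii (1985), Davies and Kovac (2001), and Dümbgen and Spokoiny (2001). Condition (1.1) is an exact counterpart of the between-class modulus of Cai and Low (2005). Related max–min constructions appear in Puhalskii and Spokoiny (1998), Juditsky and Nemirovski (2020) and Chatterjee (2024). Limiting the influence of large observations to obtain normal-type deviations is also standard; see Catoni (2012).

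Section 2 introduces the model and the estimator. Section 3 states the main theorems. Section 4 works out the consequences of (1.1) and discusses the parameters. The proofs are collected in the Appendix.

## 2 Estimation procedures

### 2.1 Model and preliminary results

We observe

$$Y_i=f(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n, \tag{2.1}$$

where $\varepsilon_1,\varepsilon_2,\dots$ is one iid sequence with $E\varepsilon_1=0$ and $E\varepsilon_1^2\le\sigma^2$. The number $\sigma>0$ is given; Section 4.2 discusses its estimation. The bandwidth $h=h_n$ satisfies $n^{c-1}\le h\le n^{-c}$ for some $c>0$ and all large $n$. Put

$$\psi_n=\sigma\sqrt{\frac{2\ln(1/h)}{nh}},\qquad L_n=\psi_nh^{-\beta}. \tag{2.2}$$

Write $\beta=p+\alpha$, with $p\ge0$ an integer and $0<\alpha\le1$. For an interval $J$, let $\Sigma(J,L)$ consist of the $p$ times differentiable functions $u$ on $J$ with $|u^{(p)}(y)-u^{(p)}(z)|\le L|y-z|^\alpha$.

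The class $\mathcal F_n$ consists of all pairs $(f,S)$ such that $S=\{0=s_0<s_1<\dots<s_{m+1}=1\}$ is finite and $f\in\Sigma(J,L_n)$ on each *piece* $J=[s_j,s_{j+1})$. The last piece includes 1. We call the points of $S$ *breaks*. Their number and spacing are unrestricted, and the jump at a break may be zero. For $x$ in the piece starting at $s_j$, write

$$a=\frac{x-s_j}{h},\qquad b=\frac{s_{j+1}-x}{h},\qquad t=a\wedge b.$$

For $a,b\in[0,\infty]$ with $a+b>0$, define

$$\omega(a,b)=\sup\Big\{u(0):\ u\in\Sigma([-a,b]\cap\mathbb R,1),\ \int_{-a}^bu^2\le1\Big\}, \tag{2.3}$$

and let $\omega_\infty=\omega(\infty,\infty)$. The function $\omega$ is positive, symmetric and non-increasing in each argument.

**Proposition 2.1** *There is a constant $C_\beta$ such that*

*(i) $(a+b)^{-1/2}\le\omega(a,b)\le C_\beta\max\{1,(a+b)^{-1/2}\}$;*

*(ii) $\omega(a/\rho,b/\rho)\le\sqrt\rho\,\omega(a,b)$ for $\rho\ge1$;*

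*(iii) $\omega(a\wedge A,b\wedge A)\le(1+C_\beta A^{-\alpha})\,\omega(a,b)$ for $A\ge1$. In particular, $\omega(t,t)\to\omega_\infty$ as $t\to\infty$.*

A *profile* is any function $e:(0,\infty)^2\to(0,\infty]$. It is *feasible* if it satisfies (1.1). A feasible profile is *smoothing-optimal* if $\liminf_{t\to\infty}e(t,t)=\omega_\infty$. For such a profile, letting $a'=b'\to\infty$ in (1.1) gives

$$e(a,b)+\omega_\infty\ge2\,\omega(a,b). \tag{2.4}$$

Examples are given in Theorem 4.1.

### 2.2 Estimation procedures

The estimator $\widehat f_4$ of GLQ chooses among left, right and two-sided local linear fits, computed with a symmetric Lipschitz density $K$ on $[-1/2,1/2]$. A threshold decides whether the two-sided fit is used. If it is not, the one-sided fit with the smaller weighted residual mean square (WRMS) is used, and the two are averaged in case of a tie. This rule is unreliable at distances from a jump far greater than $n^{-1}\ln n$.

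**Proposition 2.2** *Let $f$ be the indicator of $[s,1]$, where $0<s<1$, and let the errors be standard normal. If $0\le\theta_n=o(\sqrt{h/n})$, then for any choice of thresholds*

$$\liminf_{n\to\infty}P\big(|\widehat f_4(s+\theta_n)-f(s+\theta_n)|>1/3\big)\ge1/2.$$

We therefore use a different rule. It keeps every curve whose residuals look like noise, gives each such curve a tolerance at $x$, and returns a value within all the tolerances.

Fix a feasible profile $e$, a number $\eta\in(0,1)$ and a smallest scale $\gamma_n>0$. Define $\delta$ by $(1+\delta)^5=1+\eta$. Let the integer $k=k(\beta,\eta)$ and the constant $C_1=C_1(\beta)$ be those of Lemma A.1, and put

$$r(\theta)=C_1\sigma\sqrt{\frac{\ln n}{n\theta}}.$$

*Accepted curves.* Let $N$ range over the powers of two with $n\gamma_n/(2k)\le N\le nh$. A *block* of size $N$ is a set $I=\{(j-1)N+1,\dots,jN\}\subset\{1,\dots,n\}$. With $[y]_T=\max\{-T,\min(y,T)\}$, define

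$$Z_I(g)=\frac1{\sqrt N}\sum_{i\in I}\big([Y_i]_T-g(x_i)\big),\qquad T=\sigma\sqrt{N/\ln n}.$$

A pair $(g,S)\in\mathcal F_n$ is *accepted* if

$$\sum_{I\in R}Z_I(g)^2<2(1+\delta)^2\sigma^2\ln(n/N) \tag{2.5}$$

for every such $N$ and every run $R$ of at most $2k$ consecutive blocks of size $N$.

*Tolerances.* A point $x$ is *resolved* by $(g,S)$ if its piece has length at least $h$ and, for each endpoint $s\notin\{0,1\}$ of that piece, there is a $\theta$ such that

$$\gamma_n\le\theta\le\min(h,\delta|x-s|),\qquad S\cap(s-\theta,s+\theta)=\{s\},\qquad|g(s)-g(s-)|>2r(\theta). \tag{2.6}$$

Thus the neighbouring jumps are large enough to be located with an error small relative to their distance from $x$. The tolerance $\mathcal E(g,S,x)$ is the smallest of the following numbers that applies, and is $+\infty$ if none does.

| Type | Tolerance | Condition |
|---|---|---|
| 1 | $(1+\eta)\psi_ne(a,b)$ | $t\ge1/\ln n$ |
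| 2 | $r(th)$ | $\gamma_n\le th<h/\ln n$ |
| 3 | $(1+\eta)\psi_n\omega(a,b)$ | $e$ is smoothing-optimal and $x$ is resolved |

*The estimator.* Taking the supremum and infimum over accepted pairs, let

$$\widehat f(x)=\tfrac12\sup\{g(x)-\mathcal E(g,S,x)\}+\tfrac12\inf\{g(x)+\mathcal E(g,S,x)\}, \tag{2.7}$$

with $\widehat f(x)=0$ if either term is not finite. Since (2.5) is strict, both terms are semicontinuous in the data, so $\widehat f(x)$ is measurable. The construction serves to identify the statistical limits, and we make no claim about its computational cost.

## 3 Consistency

The first theorem shows that every feasible profile is attained.

**Theorem 3.1** *In the setting of Section 2.1, let $e$ be feasible, $\eta\in(0,1)$ and $B>0$. There is a constant $C_0>0$, depending only on $\beta,\eta,c,B,\sigma$ and the error law, with the following property. If*

$$C_0\,n^{-1}\ln n\le\gamma_n\le h/\ln n$$

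*for large $n$, then almost surely, for all large $n$, the bounds below hold simultaneously for all $(f,S)\in\mathcal F_n$ with $\sup|f|\le B$ and all $x\in[0,1]$.*

*(i) If $t\ge1/\ln n$, then*
$$|\widehat f(x)-f(x)|\le(1+\eta)\,\psi_n\,e(a,b).$$

*(ii) If $\gamma_n\le th<h/\ln n$, then*
$$|\widehat f(x)-f(x)|\le C_1\sigma\sqrt{\ln n/(nth)}.$$

*(iii) If $e$ is smoothing-optimal and $x$ is resolved by $(f,S)$, then*
$$|\widehat f(x)-f(x)|\le(1+\eta)\,\psi_n\,\omega(a,b).$$

In particular, these bounds hold with probability tending to one uniformly in $(f,S)$. The converse shows that even this weaker property requires feasibility.

**Theorem 3.2** *In the setting of Section 2.1, let the errors be $N(0,\sigma^2)$. Suppose that $e$ violates (1.1) at $(a_0,b_0)$ and $(a_1,b_1)$. Then there is an $\eta>0$ such that, for every $B>0$ and every sequence of estimators $\widetilde f_n$,*

$$\inf_{(f,S)\in\mathcal F_n,\ \sup|f|\le B}P\Big(|\widetilde f_n(x)-f(x)|\le(1+\eta)\psi_ne(a,b)\ \text{ whenever }t\ge1/\ln n\Big)\to0.$$

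*This remains true if all pieces must have length at least $h\min(a_0+b_0,a_1+b_1)$. If $e(a_0,b_0)<\omega(a_0,b_0)$, the displayed conclusion holds even for estimators that are given $S$.*

The last statement shows that the constant $\omega(a,b)$ in Theorem 3.1(iii) cannot be lowered by knowing the breaks. For a fixed curve, that part applies nearly everywhere.

**Corollary 3.3** *Let $f$ be fixed, with nonzero jumps at $s_1,\dots,s_m$, and let $f\in\Sigma(J,L)$ on each piece, where $L\le L_n$ for large $n$. Under the conditions of Theorem 3.1, with $B\ge\sup|f|$ and $e$ smoothing-optimal, there is a constant $C$ such that*

$$\limsup_{n\to\infty}\ \sup_{x\in G_n}\frac{|\widehat f(x)-f(x)|}{\psi_n\,\omega(a,b)}\le1+\eta\quad a.s.,$$

*where $G_n=\{x\in[0,1]:|x-s_j|\ge C\gamma_n,\ j=1,\dots,m\}$.*

The assumptions of GLQ are a special case. They have $\beta=2$, $nh^3\to\infty$ and $nh^5/\ln n\to0$, so we may take $c=1/6$, and $L_n\to\infty$. Since $\omega(a,b)\le C_\beta$ for $a+b\ge1$, the corollary gives their rate uniformly on $G_n$. This set includes the boundary, and its gaps have length $O(n^{-1}\ln n)$ when $\gamma_n=C_0n^{-1}\ln n$.

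The set $G_n$ eventually contains both of their regions of uniformity and every point $s_j+\tau h$ with fixed $\tau\ne0$. If $\tau=0$ is wanted too, take $\gamma_n\le n^{-1}(\ln n)^2$ and evaluate $\widehat f$ at $\min(1,x+\gamma_n\ln n)$. At all these points the shift adds $o(\psi_n)$ to the error. By Proposition 2.2, $\widehat f_4$ itself is not consistent at $\tau=0$.

## 4 Error criteria and choice of procedure parameters

### 4.1 Comparison of error profiles

Theorems 3.1 and 3.2 reduce the compromise between smoothing and jump preservation to the study of (1.1).

**Theorem 4.1** *Write $t=a\wedge b$.*

*(i) Let $\tau>0$. The profile equal to $w$ for $t\ge\tau$, and to $\infty$ otherwise, is feasible if and only if $w\ge\omega(\tau,\tau)$. Every feasible profile satisfies $\max\{e(\tau,b),e(b,\tau)\}\ge\omega(\tau,\tau)$ for all $b\ge\tau$.*

*(ii) For each $w\ge\omega_\infty$, the profile*

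$$e_w(a,b)=\max\{w,\ 2\omega(t,t)-w\}$$

*is feasible and tends to $w$ as $t\to\infty$. Any feasible profile that is a non-increasing function of $t$ with finite limit $w$ satisfies $w\ge\omega_\infty$ and $e\ge e_w$.*

*(iii) Let $\beta\le1$ and $A=\omega(0,\infty)^{1/\beta}$. The profile equal to $\omega(t,t)$ for $a+b\ge2A$, and to $\infty$ otherwise, is feasible and smoothing-optimal.*

*(iv) Let $\beta=2$. Every feasible profile satisfies $e(\frac14,b)+e(b,b)>2.46$ for all $b\ge\frac14$, whereas $\omega(\frac14,\frac14)+\omega_\infty<2.28$.*

By (i), the exact minimax constant on the set of points at distance at least $\tau h$ from the breaks is $\omega(\tau,\tau)$. This is the constant of a symmetric window that stops at the nearest break. In the worst case over jump sizes, a long continuity region on the other side does not lower it.

Part (ii) gives all the best non-increasing bounds that depend only on this distance. The parameter $w$ is the constant accepted far from the jumps. The choice $w=\omega_\infty$ is smoothing-optimal, and its excess over $\omega_\infty$ at distance $th$ is $2\{\omega(t,t)-\omega_\infty\}$. This is exactly twice the excess of an estimator designed for that distance.

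Parts (iii) and (iv) concern well separated jumps. For $\beta\le1$, one estimator is then optimal at all distances. For $\beta=2$, the case studied by GLQ, a compromise is necessary even when the pieces are arbitrarily many bandwidths long.

### 4.2 Choice of procedure parameters

*Bandwidth.* For a given Hölder constant $L$, choose $h$ so that $L_n=L$. Then

$$\psi_n\sim L^{1/(2\beta+1)}\Big(\frac{2\sigma^2\ln n}{(2\beta+1)n}\Big)^{\beta/(2\beta+1)},$$

and $\psi_n\omega_\infty$ is the Korostelev–Donoho bound for curves without jumps, away from the boundary.

*Smallest scale.* Any $\gamma_n\le h/\ln n$ with $n\gamma_n/\ln n\to\infty$ eventually satisfies the condition of Theorem 3.1. With such a choice, neither $B$ nor the error law needs to be known.

*Variance.* With this choice of $\gamma_n$, suppose that $\sigma^2=E\varepsilon_1^2>0$ is unknown in Corollary 3.3. The strong law gives $\widehat v=(2n)^{-1}\sum_{i<n}(Y_{i+1}-Y_i)^2\to\sigma^2$ almost surely. Replace $\sigma$ by the smallest integer power of $1+\eta$ that is at least $(1+\eta)\sqrt{\widehat v}$. Eventually this number belongs to a fixed finite subset of $[\sigma,(1+\eta)^3\sigma]$. Applying the corollary to each member gives its conclusion with $(1+\eta)^4$ in place of $1+\eta$.

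## Appendix

We first prove the propositions and two lemmas, and then the theorems. The symbol $\|\cdot\|$ denotes the $L_2$ norm on the interval under consideration, and $C$ denotes constants that may change.

**Proof of Proposition 2.1.** Let $u\in\Sigma(J,1)$, where $J$ has finite length $\lambda$. Its Taylor polynomial $P$ of degree $p$ at a point of $J$ satisfies $|u^{(j)}-P^{(j)}|\le\lambda^{\beta-j}$ for $j\le p$. Equivalence of norms on polynomials of degree at most $p$ gives

$$\max_{0\le j\le p}\lambda^j\|u^{(j)}\|_\infty\le C\big(\lambda^{-1/2}\|u\|+\lambda^\beta\big), \tag{A.1}$$

with $C$ depending only on $\beta$. Applying this on an interval of length $\min(1,a+b)$ containing 0 proves the upper bound in (i). A constant function gives the lower bound. For (ii), replace $u$ by $\rho^{-1/2}u(\cdot/\rho)$.

For (iii), we may assume that $\max(a,b)>A$. Let $u$ satisfy the constraints defining $\omega(a\wedge A,b\wedge A)$. By (A.1) on unit intervals, $u,\dots,u^{(p)}$ are bounded by a constant depending only on $\beta$. So are their Hölder constants of exponent $\alpha$.

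Fix a smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(-1,1)$ and $\chi(0)=1$. Extend $v(z)=u(z)\chi(z/A)$ by zero to $[-a,b]$. By Leibniz's rule, $v^{(p)}$ has Hölder constant at most $1+CA^{-\alpha}$. Also $v(0)=u(0)$ and $\|v\|\le1$. Hence $u(0)\le(1+CA^{-\alpha})\omega(a,b)$. □

**Proof of Proposition 2.2.** Put $x=s+\theta_n$. The interval $[s,x)$ contains $o(\sqrt{nh})$ design points. The left, right and two-sided fits at $x$ therefore converge in probability to $0$, $1$ and $1/2$. Apart from an event of vanishing probability, an error of at most $1/3$ requires selection of the right fit, and hence $\mathrm{WRMS}_\ell>\mathrm{WRMS}_r$.

Let $U_\ell$ and $U_r$ be the kernel-weighted means of $\varepsilon_i^2$ in the two windows. Comparing the left fit with the zero line gives $\mathrm{WRMS}_\ell\le U_\ell+o_P((nh)^{-1/2})$. On the right, fitting a line lowers the weighted sum of squared errors by a nonnegative quadratic form with mean at most $2\sup K$. Thus $\mathrm{WRMS}_r=U_r-O_P((nh)^{-1})$. By the central limit theorem, $\sqrt{nh}(U_\ell-U_r)$ has a nondegenerate centred normal limit. Consequently $\limsup P(\mathrm{WRMS}_\ell>\mathrm{WRMS}_r)\le1/2$. □

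**Lemma A.1** *There are $k=k(\beta,\eta)$ and $C_1=C_1(\beta)$ such that the following holds for large $n$, provided that $2k/n\le\gamma_n\le h/\ln n$. Let $(g_1,S_1)$ and $(g_2,S_2)$ be accepted. Let $J=(x-ah,x+bh)\subset[0,1]$, where $a,b\ge0$, contain no point of $S_1\cup S_2$. Let $\Delta$ be the continuous extension of $g_1-g_2$ from $J$ to its closure.*

*(a) If $|J|\ge h/\ln n$, then $|\Delta(x)|\le2(1+\delta)^4\psi_n\omega(a,b)$.*

*(b) If $\gamma_n\le|J|\le h$, then $|\Delta(x)|\le r(|J|)$.*

**Proof.** Choose $A\ge1$ with $C_\beta A^{-\alpha}\le\delta$, and require $k\ge2A$. Suppose first that $\lambda=a+b$ satisfies $\gamma_n/h\le\lambda\le2A$. The function

$$u(z)=\frac{\Delta(x+hz)}{2\psi_n}$$

belongs to $\Sigma([-a,b],1)$. Let $N$ be the power of two with $n\lambda h/(2k)<N\le n\lambda h/k$. This is one of the block sizes in (2.5).

Associate the cell $((j-1)N/n,\,jN/n]$ with the $j$th block. The cells contained in $J$ form a run $R$ of fewer than $2k$ blocks. On the $z$ scale each has length at most $\lambda/k$, and the uncovered set has length at most $2\lambda/k$. Let $\bar u$ equal, on each of these cells, the average of $u$ over its design points, and let $\bar u=0$ elsewhere. Then

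$$\sum_{I\in R}\{Z_I(g_1)-Z_I(g_2)\}^2=4nh\psi_n^2\|\bar u\|^2.$$

By (2.2), (2.5) and the triangle inequality,

$$\|\bar u\|\le(1+\delta)\kappa,\qquad\text{where }\kappa=\sqrt{\frac{\ln(n/N)}{\ln(1/h)}}\ge1.$$

The oscillation of $u$ on a cell is at most $(\lambda/k)^\beta$ if $p=0$, and at most $\lambda\|u'\|_\infty/k$ otherwise. On the uncovered set, the norm of $u$ is at most $\sqrt{2\lambda/k}\,\|u\|_\infty$. Hence (A.1) gives

$$\|u-\bar u\|\le Ck^{-\min(\beta,1/2)}\big(\|u\|+(2A)^{\beta+1/2}\big).$$

Fix $k$ so large that the right side is at most $\delta(\|u\|+1)/3$. Since $(1+\delta/3)/(1-\delta/3)\le1+\delta$, we obtain $\|u\|\le(1+\delta)^2\kappa$. Dividing $\pm u$ by $(1+\delta)^2\kappa\ge1$ and using (2.3) gives

$$|\Delta(x)|\le2(1+\delta)^2\kappa\,\psi_n\,\omega(a,b). \tag{A.2}$$

For (b), use $\kappa\psi_n\le\sigma\sqrt{2\ln n/(nh)}$, $(1+\delta)^2\le2$ and $\omega(a,b)\le C_\beta\lambda^{-1/2}$. The claim follows with $C_1=6C_\beta$.

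For (a), apply (A.2) with $a\wedge A$ and $b\wedge A$. Their sum is at least $1/\ln n$, so $n/N\le2k(\ln n)/h$. Thus $\kappa\le1+\delta$ for large $n$. Proposition 2.1(iii) supplies the last factor $1+\delta$. □

**Lemma A.2** *There is a constant $C_0$, with the dependence stated in Theorem 3.1, such that if $\gamma_n\ge C_0n^{-1}\ln n$, then almost surely, for all large $n$, every function $f$ with $\sup|f|\le B$ satisfies (2.5) with $g=f$ and $Y_i=f(x_i)+\varepsilon_i$.*

**Proof.** Let $\zeta\in(0,1/2)$, to be chosen in terms of $k$, $\delta$ and $c$ only. We treat together all $n\in(\nu/2,\nu]$, where $\nu$ is a large power of two. The relevant block sizes satisfy

$$\frac{C_0\ln\nu}{4k}\le N\le\nu^{1-c}.$$

For each such $N$, put $T_0=\zeta\sigma\sqrt{N/\ln\nu}$ and $v=E[\varepsilon_1^2\,1(|\varepsilon_1|>T_0)]$. We have $T_0\ge\zeta\sigma\sqrt{C_0/(4k)}$. Since the variance is finite, we can choose $C_0$ so that

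$$T_0\ge B,\qquad v\le\sigma^2\zeta^3\exp(-1-2/\zeta). \tag{A.3}$$

*Large errors.* Let $M_I$ count the indices $i\in I$ with $|\varepsilon_i|>T_0$. Its mean is at most $Nv/T_0^2$. The binomial bound $P(M_I\ge y)\le\{\exp(1)\,EM_I/y\}^y$ and (A.3) give

$$P(M_I\ge\zeta\ln\nu)\le\nu^{-2}.$$

There are at most $2\nu$ blocks of all sizes in $\{1,\dots,\nu\}$. By the Borel–Cantelli lemma, almost surely $M_I<\zeta\ln\nu$ for all of them when $\nu$ is large.

Let $\mu=E[\varepsilon_1\,1(|\varepsilon_1|\le T_0)]$ and $\xi_i=\varepsilon_i\,1(|\varepsilon_i|\le T_0)-\mu$. Since $E\varepsilon_1=0$,

$$\sqrt N|\mu|\le\sqrt N\,v/T_0\le\zeta\sigma\sqrt{\ln\nu}.$$

If $|\varepsilon_i|\le T_0$, then $|Y_i|\le2T_0\le T$, so $[Y_i]_T-f(x_i)=\varepsilon_i$. Otherwise $|[Y_i]_T-f(x_i)|\le2T$. Put $V_I=N^{-1/2}\sum_{i\in I}\xi_i$. Using $\ln\nu\le2\ln n$, we get

$$|Z_I(f)-V_I|\le\sqrt N|\mu|+2TM_I/\sqrt N\le4\zeta\sigma\sqrt{\ln\nu}. \tag{A.4}$$

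The variables $V_I$ depend neither on $f$ nor on $n\in(\nu/2,\nu]$.

*Truncated errors.* For a run $R$, write $V_R=(V_I)_{I\in R}$. For a unit vector $\phi$, the variable $\phi^\top V_R$ is a sum of independent centred terms. Their total variance is at most $\sigma^2$, and each is bounded by $D=2\zeta\sigma/\sqrt{\ln\nu}$. Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10) gives

$$P\big(\phi^\top V_R\ge\sigma\sqrt{2y}+Dy/3\big)\le\exp(-y).$$

Take $y=(1+\zeta)\ln(\nu/N)$, so that $Dy/3\le\zeta\sigma\sqrt{\ln\nu}$. Let $\phi$ range over a $\zeta$-net of the unit sphere, of size bounded in terms of $k$ and $\zeta$. The Euclidean norm satisfies $|V_R|\le(1-\zeta)^{-1}\max_\phi\phi^\top V_R$.

There are at most $2k\nu/N$ runs for each $N$, and $\nu/N\ge\nu^c$. The total failure probability is therefore $O(\nu^{-c\zeta}\ln\nu)$, which is summable over powers of two. Together with (A.4), this shows that almost surely, for large $\nu$ and all $n$, $N$, $R$ and $f$ under consideration,

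$$\Big(\sum_{I\in R}Z_I(f)^2\Big)^{1/2}\le\frac{\sigma\sqrt{2(1+\zeta)\ln(\nu/N)}+\zeta\sigma\sqrt{\ln\nu}}{1-\zeta}+4\zeta\sigma\sqrt{2k\ln\nu}.$$

Finally, $\ln(\nu/N)\le\ln(n/N)+\ln2$ and $\ln\nu\le(2/c)\ln(n/N)$. The right side is thus at most $\{1+C\zeta+o(1)\}\sigma\sqrt{2\ln(n/N)}$, where $C$ depends only on $k$ and $c$. Choose $\zeta$ with $C\zeta<\delta$. □

**Proof of Theorem 3.1.** We claim that for large $n$ any two accepted pairs satisfy

$$|g_1(x)-g_2(x)|\le\mathcal E(g_1,S_1,x)+\mathcal E(g_2,S_2,x). \tag{A.5}$$

This implies the theorem. Indeed, by Lemma A.2 the true pair is accepted. If its tolerance $\mathcal E$ at $x$ is finite, (A.5) places both the supremum and the infimum in (2.7) in $[f(x)-\mathcal E,f(x)+\mathcal E]$. Hence $|\widehat f(x)-f(x)|\le\mathcal E$, which gives (i)–(iii).

To prove (A.5), we may assume that both tolerances are finite. Then $x$ is not an interior break of either pair, so both curves are continuous at $x$. Write $a_j,b_j,t_j$ for the scaled distances belonging to $(g_j,S_j)$.

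We first show that

$$x\text{ resolved by }(g_1,S_1)\quad\Longrightarrow\quad a_2\le(1+\delta)a_1,\quad b_2\le(1+\delta)b_1. \tag{A.6}$$

Let $s$ be an endpoint of the piece of $g_1$ containing $x$. If $s\in\{0,1\}$, then $s\in S_2$ and the corresponding inequality is immediate. Otherwise take $\theta$ from (2.6), and suppose that $S_2$ does not meet $(s-\theta,s+\theta)$. Then $g_2$ is continuous at $s$. Lemma A.1(b), applied on $(s-\theta,s)$ and on $(s,s+\theta)$, gives $|g_1(s)-g_1(s-)|\le2r(\theta)$, contradicting (2.6). So $S_2$ has a point within $\delta|x-s|$ of $s$. This point is on the same side of $x$ as $s$, which proves (A.6).

Up to exchanging the two pairs, there are three cases.

*Part One: both tolerances have type 1.* Apply Lemma A.1(a) with $a_1\wedge a_2$ and $b_1\wedge b_2$, and then use (1.1).

*Part Two: the second tolerance has type 2.* If the first also has type 2, label the pairs so that $t_1\ge t_2$. If the first has type 1, then $t_1>t_2$. If it has type 3, then $t_1\ge t_2/2$ by (A.6). In each case the open interval of length $t_2h$ centred at $x$ contains no break of either pair. Lemma A.1(b) bounds the left side of (A.5) by $r(t_2h)$, which is the second tolerance.

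*Part Three: the first tolerance has type 3 and the second has type 1 or 3.* By (A.6), the interval

$$\Big(x-\frac{a_2h}{1+\delta},\ x+\frac{b_2h}{1+\delta}\Big)$$

contains no break of either pair. Its length is at least $h/\ln n$, because $a_2+b_2\ge2/\ln n$. Lemma A.1(a) and Proposition 2.1(ii) give

$$|g_1(x)-g_2(x)|\le2(1+\eta)\psi_n\,\omega(a_2,b_2). \tag{A.7}$$

If the second tolerance has type 1, then (2.4) gives $2\omega(a_2,b_2)\le e(a_2,b_2)+\omega(a_1,b_1)$, and (A.5) follows. If it has type 3, then (A.7) also holds with the indices exchanged, and we average the two bounds. □

**Proof of Theorem 3.2.** Put $a_*=a_0\wedge a_1$, $b_*=b_0\wedge b_1$ and $e_j=e(a_j,b_j)$. Since $e_0+e_1<2\omega(a_*,b_*)$, there are $\eta>0$ and $u\in\Sigma([-a_*,b_*],1)$ with

$$Q:=\int_{-a_*}^{b_*}u^2<1,\qquad2u(0)>(1+\eta)(e_0+e_1). \tag{A.8}$$

Extend $u$ by its Taylor polynomials of degree $p$ at the endpoints. The extension belongs to $\Sigma(\mathbb R,1)$.

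Define $v_0=u$ and $v_1=-u$ on $[-a_*,b_*)$. Outside this interval, let the two functions agree as follows.

- To the left, both equal $-u$ if $a_0\le a_1$, and $u$ otherwise.
- To the right, both equal $-u$ if $b_0\le b_1$, and $u$ otherwise.

Then $v_j$ coincides with one of $\pm u$ on each of $(-\infty,-a_j)$, $[-a_j,b_j)$ and $[b_j,\infty)$.

Let $H=2(a_0+b_0+a_1+b_1)$, $q=\lfloor1/(2Hh)\rfloor-1$ and $y_l=(2l-1)Hh$. For $\vartheta\in\{0,1\}^q$, set

$$f_\vartheta(y_l+hz)=\psi_nv_{\vartheta_l}(z),\qquad-H\le z<H,\quad l=1,\dots,q,$$

and let $f_\vartheta=0$ on the rest of $[0,1]$. Let $S_\vartheta$ consist of 1 and the points $y_l\pm Hh$, $y_l-a_{\vartheta_l}h$ and $y_l+b_{\vartheta_l}h$. Then $(f_\vartheta,S_\vartheta)\in\mathcal F_n$, all pieces have the stated minimal length, and $\sup|f_\vartheta|=O(\psi_n)\to0$.

At $y_l$ the scaled distances are $(a_{\vartheta_l},b_{\vartheta_l})$. By (A.8), the two intervals

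$$\psi_n\big[u(0)\pm(1+\eta)e_0\big]\qquad\text{and}\qquad\psi_n\big[-u(0)\pm(1+\eta)e_1\big]$$

are disjoint. For large $n$, on the event in the theorem, the values $\widetilde f_n(y_l)$ therefore determine all of $\vartheta$.

Give $\vartheta$ the uniform prior. Different coordinates affect disjoint sets of observations, so the posterior factorizes. The largest possible probability of recovering $\vartheta$ is thus $\prod_{l=1}^q\Phi(D_l)$, where $\Phi$ is the standard normal distribution function and

$$D_l^2=\frac{\psi_n^2}{\sigma^2}\sum_{i:\,-a_*\le(x_i-y_l)/h<b_*}u\Big(\frac{x_i-y_l}h\Big)^2=2\{Q+o(1)\}\ln(1/h).$$

The last equality is a Riemann sum approximation with mesh $1/(nh)$, and it is uniform in $l$. Fix $\rho\in(Q,1)$. For large $n$ we have $1-\Phi(D_l)\ge h^\rho$, so the recovery probability is at most $\exp(-qh^\rho)\to0$. The infimum in the theorem is no larger than this prior average.

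If $e(a_0,b_0)<\omega(a_0,b_0)$, take $(a_1,b_1)=(a_0,b_0)$. Then $S_\vartheta$ does not depend on $\vartheta$, and revealing it changes nothing. □

**Proof of Corollary 3.3.** Put $\theta=C'\gamma_n$ with $C'\ge1$. Since $r(\theta)\le C_1\sigma/\sqrt{C'C_0}$, we can fix $C'$ so that every jump exceeds $2r(\theta)$ in absolute value. For large $n$ we have $\theta\le h$, and every piece is longer than $h$. With $C=C'/\delta$, every point of $G_n$ is therefore resolved. Apply Theorem 3.1(iii). □

**Proof of Theorem 4.1.** (i) Sufficiency follows from the monotonicity of $\omega$. Necessity and the last assertion follow from (1.1) with the pairs $(\tau,b)$ and $(b,\tau)$.

(ii) Suppose that $t=a\wedge b\le a'\wedge b'$. Then

$$e_w(a,b)+e_w(a',b')\ge\{2\omega(t,t)-w\}+w\ge2\omega(a\wedge a',b\wedge b').$$

The limit of $e_w$ follows from Proposition 2.1(iii). Conversely, apply (1.1) to $(t,t)$ and $(t',t')$, and let $t'\to\infty$. This gives $e(t,t)\ge2\omega(t,t)-w$. Monotonicity gives $e(t,t)\ge w$. Letting $t\to\infty$ in the first inequality gives $w\ge\omega_\infty$.

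(iii) For $\beta\le1$, a function with Hölder constant 1 and value $w>0$ at zero has absolute value at least $(w-|z|^\beta)_+$. The latter function also has Hölder constant at most 1. Hence $\omega(a,b)$ is the unique $w>0$ with

$$\int_{-a}^b(w-|z|^\beta)_+^2\,dz=1. \tag{A.9}$$

If $\max(a,b)\ge A$, the solution is at most $A^\beta$, and the integrand vanishes outside $[-A,A]$. Thus $\omega(a,b)=\omega(a\wedge A,b\wedge A)$ for all $a,b$.

Take two pairs whose sums are at least $2A$. After truncation at $A$, they are $(t,A)$ and $(t',A)$ up to the order of their coordinates. By symmetry and monotonicity, the right side of (1.1) is at most $2\omega(t,t')$. It remains to prove

$$2\omega(t,t')\le\omega(t,t)+\omega(t',t'). \tag{A.10}$$

Let $t<t'$, $w_1=\omega(t,t)$ and $w_2=\omega(t',t')\le w_1$. On $[0,\infty)$ define

$$u_1(z)=(w_1-z^\beta)_+\,1(z\le t),\qquad u_2(z)=(w_2-z^\beta)_+\,1(z\le t').$$

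Both have squared norm $1/2$. The difference $u_1-u_2$ is nonnegative up to $t$ and nonpositive afterwards, while $u_1+u_2$ is non-increasing. With $M=u_1(t)+u_2(t)$, it follows that

$$0\le\int(u_1-u_2)(u_1+u_2-M)=M\int(u_2-u_1).$$

If $M>0$, then $\int u_2\ge\int u_1$. If $M=0$, then $u_1\ge u_2$ everywhere, and equality of the norms gives $\int u_2=\int u_1$.

Put $\bar w=(w_1+w_2)/2$. By convexity of $y\mapsto y_+^2$,

$$\int_0^t(\bar w-z^\beta)_+^2\,dz+\int_0^{t'}(\bar w-z^\beta)_+^2\,dz\ \ge\ 1+(w_1-w_2)\int(u_2-u_1)\ \ge\ 1.$$

Now (A.9) gives $\omega(t,t')\le\bar w$, which is (A.10). The profile is smoothing-optimal because $\omega(t,t)=\omega_\infty$ for $t\ge A$.

(iv) The function $u(z)=(1.57-z)_+^2/2$ has a 1-Lipschitz derivative, and $\int_{-1/4}^\infty u^2=1.82^5/20<1$. By (1.1),

$$e(\tfrac14,b)+e(b,b)\ge2\omega(\tfrac14,\infty)\ge1.57^2>2.46.$$

For the upper bounds, any function with a 1-Lipschitz derivative satisfies $\{u(z)+u(-z)\}/2\ge u(0)-z^2/2$. Averaging over $[-\frac14,\frac14]$ and using the Cauchy–Schwarz inequality gives

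$$\omega(\tfrac14,\tfrac14)\le\sqrt2+\tfrac1{96}<1.43.$$

On the real line, the even part of $u$ has norm at most $\|u\|$. Therefore

$$1\ge\int(\omega_\infty-z^2/2)_+^2\,dz=\frac{16\sqrt2}{15}\,\omega_\infty^{5/2},$$

which gives $\omega_\infty<0.85$. □
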